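# On semi-monotone matrices in the interior of Q

Claude

*Autonomous unpublished manuscript*

Pang asked in 1979 whether the homogeneous linear complementarity problem of a semi-monotone Q-matrix has only the zero solution. This is known to be false. We show that it remains false for semi-monotone matrices in the interior of Q, and that the failure is universal: the homogeneous solution set of an arbitrary matrix of order m is linearly isomorphic to that of such a matrix of order m + 5. In contrast, no copositive counterexample lies in the interior of Q. For every order n ≥ 4, we determine how many positive components a nonzero homogeneous solution can have, and we prove that the semi-monotone and the copositive counterexamples form sets of dimension exactly n² − 3 and n² − 4.

*Key words:* Linear Complementarity Problem, Q-Matrices, Semi-Monotone Matrices, Copositive Matrices, Perturbation.

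## 1. Introduction

Given a real square matrix $M$ and a vector $q$, the linear complementarity problem $(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad q+Mx\ge 0,\qquad x^T(q+Mx)=0 .$$

We write $M\in Q$ if this problem is solvable for all $q$, $M\in R_0$ if $(0,M)$ has only the zero solution, and $M\in R$ if $(te,M)$ has only the zero solution for each $t\ge0$. Here $e$ is the vector of ones. The matrix is *semi-monotone*, written $M\in L_1$, if each $0\ne x\ge0$ has a component with $x_i>0$ and $(Mx)_i\ge0$.

Aganagic and Cottle [1] proved that $Q$, $R$ and $R_0$ coincide among $P_0$-matrices. Pang [12] proved the same for Eaves's class $L$ and raised the conjecture $L_1\cap Q\subseteq R_0$. For $L_1$ he obtained the following.

**Theorem** ([12, Lemma 1, Propositions 5 and 7]). *Let $M\in L_1$ have order $n$. If $M\in R_0$, then $M\in R$ and $M\in Q$. If $M\in Q$, then a nonzero solution of $(0,M)$ has at least $2$ and at most $n-1$ positive components.*

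Jeter and Pye [6] refuted the conjecture with a matrix of order five. Murthy, Parthasarathy and Ravindran found a copositive counterexample [10], and later gave sufficient conditions for the inclusion, with further examples built from two identical rows [11]. The conjecture is true for symmetric matrices (Gowda [4]) and for $n\le3$ (Parthasarathy, Ravindran and Kumar [13]).

These results leave room for a natural repair. The class $Q$ is not open (see Kelly and Watson [8]), whereas $R$ is an open subset of $Q$. Writing $Q^\circ$ for the interior of $Q$, we therefore have $L_1\cap R_0\subseteq Q^\circ$, and one may hope that $L_1\cap Q^\circ\subseteq R_0$. Failing that, one may hope that the solutions of $(0,M)$ must be few or of a special form. We know of no earlier treatment of the conjecture for $Q^\circ$.

We show that the repair succeeds for copositive matrices (Corollary 7). For semi-monotone matrices it fails from order four on, and up to linear isomorphism every homogeneous solution set occurs within $L_1\cap Q^\circ$ (Theorem 3). Theorems 10 and 11 give the following exact values for each $n\ge4$, where $C_0$ denotes the copositive matrices.

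| Class | Possible numbers of positive components of a nonzero solution of $(0,M)$ | Dimension of the part outside $R_0$ |
|---|---|---|
| $L_1\cap Q$ | $2,\dots,n-1$ | $n^2-3$ |
| $L_1\cap Q^\circ$ | $3,\dots,n-1$ | $n^2-3$ |
| $C_0\cap Q$ | $2,\dots,n-2$ | $n^2-4$ |
| $C_0\cap Q^\circ$ | none | (empty) |

## 2. Main results

We first fix notation. A matrix is *copositive* if $x^TMx\ge0$ for all $x\ge0$. Neither copositive nor positive semi-definite matrices are assumed symmetric. Both $C_0$ and the class $P_0$ of matrices with nonnegative principal minors lie in $L_1$, and $L_1$ is closed under taking principal submatrices [3]. The *support* of a vector is the index set of its nonzero components, and $\mathrm{SOL}(M)$ is the solution set of $(0,M)$. We write $e_i$ for a coordinate vector, $J$ for a matrix of ones, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

Two standard facts are used repeatedly.

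(F1) *Let $0\ne u\ge0$ have support $\tau$, with $M_{\tau\tau}\in L_1$ and $(Mu)_\tau\le0$. Then $y_\tau^TM_{\tau\tau}=0$ for some $0\ne y\ge0$ supported in $\{i\in\tau:(Mu)_i=0\}$.*

Indeed, as in [12, Proposition 5], a theorem of the alternative gives $0\ne y_\tau\ge0$ with $y_\tau^TM_{\tau\tau}\ge0$. Both assertions then follow from $0\le y_\tau^TM_{\tau\tau}u_\tau\le0$.

(F2) *Suppose that $q^k\to q$ and that each $(q^k,M)$ has a solution with the same support $\sigma$. Then $(q,M)$ has a solution $z$ supported in $\sigma$ with $(q+Mz)_\sigma=0$.*

This holds because complementary cones are finitely generated, hence closed.

Our first lemma is the basic construction. The first variable plays the role of the artificial variable in Lemke's method [9]. The hypothesis on $N$ ensures that the resulting path uses only one column of $N$, whatever other complementary solutions there may be.

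**Lemma 1.** *Let $N$ be a square matrix with $0<n_{ii}<n_{ji}$ for all $j\ne i$. Let the vector $c$ and the matrix $V$ be such that $n_{ii}c+Ve_i$ has a negative component for every $i$. Put*

$$M=\begin{pmatrix}0&0&e^T\\-e&N&0\\c&V&I\end{pmatrix}.\tag{1}$$

(a) *$M\in L_1$, and $\mathrm{SOL}(M)$ consists of the vectors $(t,u,0)$ such that $t\ge0$, $u$ solves $(-te,N)$, and $ct+Vu\ge0$.*

(b) *There are $\varepsilon,C>0$ such that, for every $q$ and every $E$ with $\|E\|\le\varepsilon$, the problem $(q,M+E)$ has a solution $z$ with $\|z\|\le C\|q\|$. In particular, $M\in Q^\circ$.*

**Proof.** (a) Let $0\ne z=(t,u,v)\ge0$. If $t>0$, the first index satisfies the definition of $L_1$. If $t=0$ and $u\ne0$, any index in the support of $u$ does, since $N>0$. If $t=0$ and $u=0$, any index in the support of $v$ does. In the last two cases $z_i(Mz)_i>0$ at that index. A nonzero solution of $(0,M)$ therefore has $t>0$, and then $e^Tv=0$. The description of $\mathrm{SOL}(M)$ follows.

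(b) Split $q$ and $E$ into row blocks $q^0,q^1,q^2$ and $E^0,E^1,E^2$ as in (1). The constants implied by $O(\cdot)$ and all smallness requirements on $\varepsilon\le\frac12$ will depend only on $M$.

We first eliminate $v$. For fixed real $t$ and $u$, the conditions of $(q,M+E)$ in the last block are equivalent to

$$v=\bigl(-q^2-ct-Vu-E^2z\bigr)^+,\qquad z=(t,u,v).\tag{2}$$

The right side is a contraction in $v$ with constant $\frac12$, so (2) has a unique solution $v(t,u)$. By (2), the map $z(t,u)=(t,u,v(t,u))$ is Lipschitz with constant $K=2\|M\|+1$, and $\|z(0,0)\|\le2\|q\|$.

The middle block of $q+(M+E)z(t,u)$ is

$$w(t,u)=q^1-te+Nu+E^1z(t,u).$$

Its last term has Lipschitz constant $\eta=K\varepsilon$. Take $\eta\le\frac12\min(1,\min_j n_{jj})$. Then each $w_j(t,u)$ decreases in $t$ at rate at least $\frac12$, and $w_j(t,se_j)$ increases in $s$ at rate at least $\frac12n_{jj}$.

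Each function $w_j(\cdot,0)$ thus has exactly one real zero. Let $t_0$ be the least of these zeros, attained for $j=i$. Then $w(t,0)\ge0$ for $t\le t_0$. Since $|w_i(0,0)|\le2\|q\|$, we have $|t_0|\le4\|q\|$.

For $t=t_0+h$ with $h\ge0$, there is a unique $s=s(t)\ge0$ with $w_i(t,se_i)=0$. It depends continuously on $t$, and $s(t_0)=0$. Comparison with $w_i(t_0,0)=0$ gives $|n_{ii}s-h|\le\eta(h+s)$, whence

$$s=\bigl(1/n_{ii}+O(\varepsilon)\bigr)h .\tag{3}$$

For $j\ne i$ and small $\varepsilon$, it follows that

$$w_j(t,se_i)\ \ge\ w_j(t_0,0)+n_{ji}s-h-\eta(h+s)\ \ge\ \bigl(n_{ji}/n_{ii}-1-O(\varepsilon)\bigr)h\ \ge\ 0 .$$

Set $u(t)=0$ for $t\le t_0$ and $u(t)=s(t)e_i$ for $t\ge t_0$, and write $z(t)=z(t,u(t))$. This path is continuous, and $\|z(t)\|=O(|t|+\|q\|)$. For $t\ge0$ it satisfies every condition of $(q,M+E)$ except possibly those involving the first slack,

$$f(t)=q^0+e^Tv(t,u(t))+E^0z(t).$$

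Choose $k$ with $c_k+V_{ki}/n_{ii}=-\gamma<0$. For $t\ge4\|q\|$, we obtain from (3), the $k$-th component of (2), and $v\ge0$ that

$$f(t)\ge\gamma t-O(\varepsilon t+\|q\|).$$

Only finitely many values of $\gamma$ can occur. Hence, for small $\varepsilon$, we have $f(T)\ge0$ for some $0\le T=O(\|q\|)$. If $f(0)\ge0$, then $z(0)$ is a solution. Otherwise $f$ vanishes at some $t\in(0,T]$, and $z(t)$ is a solution. In both cases the solution has norm $O(\|q\|)$. ∎

**Corollary 2.** *For $3\le k\le n-1$, there is an integer matrix $M\in L_1\cap Q^\circ$ of order $n$ such that $(0,M)$ has a solution with exactly $k$ positive components.*

**Proof.** Take $N=2J-I$ of order $m=k-1$, and take $c=3e$ and $V=-4J$ with $n-k$ rows. Then $n_{ii}c+Ve_i=-e$, so Lemma 1 applies. For $x=(2m-1,e,0)$ we have $Mx=(0,0,(2m-3)e)$, whose last block is positive. ∎

**Remark.** The smallest instance is

$$M=\begin{pmatrix}0&0&0&1\\-1&1&2&0\\-1&2&1&0\\3&-4&-4&1\end{pmatrix},\qquad x=\begin{pmatrix}3\\1\\1\\0\end{pmatrix}.$$

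Lemma 1 leaves enough freedom in $N$ to encode an arbitrary homogeneous problem.

**Theorem 3.** *Let $A$ be any real matrix of order $m$. There is a matrix $M\in L_1\cap Q^\circ$ of order $m+5$ such that the projection onto $m$ of the coordinates maps $\mathrm{SOL}(M)$ bijectively onto $\mathrm{SOL}(A)$, and the inverse is the restriction of a linear map. Moreover, $M$ has the property in Lemma 1(b).*

**Proof.** Choose distinct positive vectors $p_1,\dots,p_m\in\mathbb R^2$ of Euclidean length one. Put $p_{m+1}=(-1,0)^T$ and $p_{m+2}=(0,-1)^T$, and let $P$ have columns $p_1,\dots,p_{m+2}$. Let $\tilde A$ be $A$ with two zero rows and columns appended, and set

$$N=2J-P^TP+\delta\tilde A .$$

For $\delta=0$, the diagonal entries equal $1$ and all other entries exceed $1$. Fix $\delta>0$ so small that $0<n_{ii}<n_{ji}$ for all $j\ne i$.

Introduce the linear functions $\theta=2e^Tu-t$ and $g=Pu$, and define $c$ and $V$ by

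$$ct+Vu=(-\theta,\ -\theta-g_1-g_2)^T .$$

The matrix (1) then has order $m+5$. The vector

$$w=Nu-te=\theta e-P^Tg+\delta\tilde Au$$

has $w_{m+1}=\theta+g_1$ and $w_{m+2}=\theta+g_2$. These two numbers and the two components of $ct+Vu$ sum to zero. Consequently,

$$w\ge0,\quad ct+Vu\ge0\quad\Longrightarrow\quad\theta=0,\quad g=0 .\tag{4}$$

At $(t,u)=(n_{ii},e_i)$ we have $w\ge0$ and $g=p_i\ne0$. By (4), $n_{ii}c+Ve_i$ has a negative component, so Lemma 1 applies.

Let $(t,u,0)\in\mathrm{SOL}(M)$ and put $x=(u_1,\dots,u_m)^T$. By (4),

$$(u_{m+1},u_{m+2})^T=\sum_{i=1}^m x_ip_i,\qquad t=2e^Tu .\tag{5}$$

Hence $w=(\delta Ax,0,0)$ and $x\in\mathrm{SOL}(A)$. Conversely, for $x\in\mathrm{SOL}(A)$, the linear formulas (5) define $(t,u)\ge0$ with $w=(\delta Ax,0,0)$ and $ct+Vu=0$. Thus $(t,u,0)\in\mathrm{SOL}(M)$. ∎

**Remark.** If $A$ is the adjacency matrix of the complement of a graph, then $\mathrm{SOL}(A)\cap\{e^Tx=1\}$ is the clique complex of that graph. Barycentric subdivisions are clique complexes. Hence every compact polyhedron is homeomorphic to $\mathrm{SOL}(M)\cap\{e^Tz=1\}$ for some $M\in L_1\cap Q^\circ$.

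**Remark.** For $A=0$, the solution set is a cone of dimension $n-5$, where $n$ is the order of $M$. No matrix in $L_1\cap Q$ reaches dimension $n-1$. By Pang's theorem, that would require a solution with support $\alpha$ of size $n-1$ and $M_{\alpha\alpha}=0$. The remaining row would then have a nonnegative entry in some column $i\in\alpha$, so $e_i$ would be a solution, contrary to the same theorem.

We turn to the restrictions that do hold. The next lemma develops the argument of [12, Propositions 5 and 7] and is in the spirit of the conditions in [11].

**Lemma 4.** *Let $M\in Q$, let $0\ne x\in\mathrm{SOL}(M)$ have support $\alpha$, and suppose that $M_{\alpha\alpha}\in L_1$. Then there is a vector $0\ne u\ge0$, whose support $\tau$ does not contain $\alpha$, such that*

$$(Mu)_\alpha\ge0,\qquad (Mu)_i=0\ \ (i\in\tau\cap\alpha),\qquad (Mu)_j<0\ \ (j\in\tau\setminus\alpha).\tag{6}$$

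**Proof.** By (F1), there is a vector $0\ne y\ge0$ supported in $\alpha$ with $y_\alpha^TM_{\alpha\alpha}=0$. Let $q(\varepsilon)$ equal $-\varepsilon$ on $\alpha$ and $1$ elsewhere. If $\varepsilon>0$ and $z$ is supported in $\alpha$, then $y^T(q(\varepsilon)+Mz)<0$. Thus no solution of $(q(\varepsilon),M)$ is supported in $\alpha$.

Along a suitable sequence $\varepsilon\downarrow0$, these problems have solutions with a common support $\sigma\not\subseteq\alpha$. By (F2), $(q(0),M)$ has a solution $z$ supported in $\sigma$ with $(Mz)_j=-1$ for all $j\in\sigma\setminus\alpha$.

Put $u=z-tx$, where $t\ge0$ is maximal subject to $u\ge0$. Then $\tau\subseteq\sigma$ and $\alpha\not\subseteq\tau$. Also $(Mu)_\alpha=(Mz)_\alpha$, and $(Mu)_j\le-1$ on the nonempty set $\sigma\setminus\alpha$. Hence $u\ne0$ and (6) holds. ∎

**Lemma 5.** *In Lemma 4, suppose that $M$ is copositive. Then $M_{\alpha\alpha}$ and its transpose have the same null space, $\tau\subsetneq\alpha$, and $M_{\alpha\alpha}u_\alpha=0$. In particular, $M_{\alpha\alpha}$ has nullity at least two.*

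**Proof.** Write $A=M_{\alpha\alpha}$. Its quadratic form attains its minimum over the nonnegative orthant at the interior point $x_\alpha$, so $A$ is positive semi-definite. Either of $Ay=0$ and $A^Ty=0$ therefore implies $(A+A^T)y=0$, and the null spaces agree.

Since $u^TMu\ge0$, (6) forces $\tau\subseteq\alpha$, and the inclusion is proper by Lemma 4. Finally, $x_\alpha^TA=0$ and $Au_\alpha\ge0$ give $Au_\alpha=0$. ∎

**Proposition 6.** *Let $M\in L_1$ and $0\ne x\in\mathrm{SOL}(M)$. If $M$ is copositive, or if $x$ has exactly two positive components, then $M\notin Q^\circ$.*

**Proof.** Put $B=(x^Tx)I-xx^T$ and $M'=M+\varepsilon B$ with $\varepsilon>0$. Since $Bx=0$, we have $x\in\mathrm{SOL}(M')$. We assume $M'\in Q$ and derive a contradiction.

If $M$ is copositive, so is $M'$. Lemma 5 gives a vector $u\ge0$, not a multiple of $x$, with $u^TM'u=0$. But $u^TM'u\ge\varepsilon u^TBu>0$.

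Now let the support $\alpha$ of $x$ have two elements. Then $M'_{\alpha\alpha}$ is singular with positive diagonal, so it lies in $P_0\subseteq L_1$. Lemma 4 gives $0\ne u\ge0$ with support $\tau\not\supseteq\alpha$ and $(M'u)_\tau\le0$. For such $\tau$, the matrix $B_{\tau\tau}$ is diagonal with positive diagonal entries. Hence $(Mu)_\tau<0$, which is impossible for $M\in L_1$. ∎

**Corollary 7.** *For a copositive matrix $M$, the conditions $M\in Q^\circ$, $M\in R$ and $M\in R_0$ are equivalent.*

**Proof.** Proposition 6 gives $C_0\cap Q^\circ\subseteq R_0$, and Pang's theorem gives $C_0\cap R_0\subseteq R$. By Karamardian [7], $R\subseteq Q$. It remains to note that $R$ is open. Suppose $M^k\to M$ and $x^k$ solves $(t_ke,M^k)$, with $t_k\ge0$ and $e^Tx^k=1$. Then $t_k=-(x^k)^TM^kx^k$ is bounded, and a limit point of $(x^k,t_k)$ shows that $M\notin R$. ∎

For copositive matrices, Pang's upper bound also improves by one.

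**Proposition 8.** *If $M\in C_0\cap Q$, every nonzero solution of $(0,M)$ has at least two zero components.*

**Proof.** Otherwise, by Pang's theorem, we may assume that a solution $x$ has support $\alpha=\{1,\dots,n-1\}$. Write

$$M=\begin{pmatrix}A&b\\c^T&d\end{pmatrix},\qquad Ax_\alpha=0,\qquad c^Tx_\alpha\ge0 .$$

If $0\ne y\ge0$ and $Ay=0$, then $y^TA=0$ by Lemma 5, and the feasibility of $(-e,M)$ implies $b^Ty>0$. Thus

$$Y=\{y\ge0: Ay=0,\ b^Ty=1\}$$

is a polytope containing a positive multiple of $x_\alpha$. It has a vertex $\hat y$ with $c^T\hat y\ge0$. Choose $g$ such that $\hat y$ is the unique minimizer of $g^Ty$ on $Y$. After adding a multiple of $b$ to $g$, we may assume that $g^T\hat y=-1$.

For $\varepsilon>0$, let $(z^\varepsilon,\lambda^\varepsilon)$ solve $((\varepsilon g,1),M)$. Multiplying the first block of inequalities by $\hat y^T$ gives $\lambda^\varepsilon\ge\varepsilon$. Along a suitable sequence $\varepsilon\downarrow0$, these solutions have a common support $\sigma$, which contains $n$. By (F2), the problem $((0,1),M)$ has a solution $(z,\lambda)$ supported in $\sigma$ with $1+c^Tz+d\lambda=0$.

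Complementarity and copositivity give $\lambda=0$. Hence $c^Tz=-1$ and $Az\ge0$. Since $x_\alpha^TA=0$, in fact $Az=0$. So $y=z/b^Tz$ belongs to $Y$, and $y\ne\hat y$ because $c^Ty<0$. As $y$ is supported in $\sigma$, we obtain along the sequence

$$0=y^T(\varepsilon g+Az^\varepsilon+\lambda^\varepsilon b)=\varepsilon g^Ty+\lambda^\varepsilon>-\varepsilon+\varepsilon=0,$$

which is absurd. ∎

To show that the copositive bounds are attained, we adapt the identical-rows argument of [10]. Equality of the two rows is replaced by a monotonicity property that survives perturbation.

**Lemma 9.** *Let $n\ge4$, and consider the matrices*

$$M=\begin{pmatrix}0&U\\V&D\end{pmatrix}$$

*of order $n$ whose zero block has order two. For a nonempty open set of triples $(U,V,D)$, we have $M\in C_0\cap Q$ and $e_1+e_2\in\mathrm{SOL}(M)$.*

**Proof.** Let $a^T$ be the first row of $U$ minus the second. Impose the following open conditions:

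(i) $U+V^T>0$ and $D$ is positive definite;

(ii) $Ve>0$ and each column of $V$ has a negative entry;

(iii) $a_\sigma^TD_{\sigma\sigma}^{-1}V_{\sigma1}>0>a_\sigma^TD_{\sigma\sigma}^{-1}V_{\sigma2}$ for every nonempty $\sigma$.

They can be satisfied. Take $D=I$. Let the first column of $U$ be $(3,2)^T$ and the others $(2,3)^T$. Let the first row of $V$ be $(2,-1)$ and the others $(-1,2)$.

By (i), $M$ is copositive, and its form vanishes at $(x,v)\ge0$ only if $v=0$. By (ii), $e_1+e_2\in\mathrm{SOL}(M)$. Conditions (i) and (ii) also show that deleting row and column $1$, or row and column $2$, leaves a copositive $R_0$-matrix. Both submatrices are therefore in $Q$.

Fix $q=(q_1,q_2,q')$. As $D$ is positive definite, $(q'+Vx,D)$ has a unique solution $v(x)$, which is continuous and piecewise affine in $x\in\mathbb R^2$ [3]. On each piece, $v_\sigma=-D_{\sigma\sigma}^{-1}(q'+Vx)_\sigma$ for some $\sigma$, and the other components vanish. The first slack minus the second equals

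$$\varphi(x)=q_1-q_2+a^Tv(x).$$

By (iii), $\varphi$ is nonincreasing in $x_1$ and nondecreasing in $x_2$.

If $\varphi(0)\ge0$, solve the problem with index $1$ deleted and put $x_1=0$. Then $\varphi(x)\ge0$, so the first slack is nonnegative and we have a solution of $(q,M)$. If $\varphi(0)<0$, delete index $2$ instead and argue in the same way. ∎

The bounds and the examples now match.

**Theorem 10.** *Let $n\ge4$. There is a matrix $M$ of order $n$ in the indicated class for which $(0,M)$ has a nonzero solution with exactly $k$ positive components if and only if*

(A) *$2\le k\le n-1$, for $L_1\cap Q$;*

(B) *$3\le k\le n-1$, for $L_1\cap Q^\circ$;*

(C) *$2\le k\le n-2$, for $C_0\cap Q$.*

**Proof.** Necessity follows from Pang's theorem and Propositions 6 and 8. Corollary 2 gives the examples for (B), and together with Lemma 9 it gives those for (A).

For (C), take a matrix of order $n-k+2$ from Lemma 9 and replace its first index by $k-1$ copies, repeating both the row and the column. The quadratic form depends on the copied variables only through their sum, so it remains copositive. As in [10], the new matrix is in $Q$: given $q$, retain a copy with least $q_i$, set the other copies to zero, and solve the remaining problem. Dividing the first component of $e_1+e_2$ equally among the copies gives the required solution. ∎

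**Remark.** The necessity proofs apply to every $n$. Hence four is the least order of a matrix in $(L_1\cap Q^\circ)\setminus R_0$.

Finally, we measure the sets of counterexamples. All the classes above are semialgebraic subsets of $\mathbb R^{n\times n}$ by the Tarski–Seidenberg theorem, and dimension is meant in that sense [2]. We use the fact that the complex $a\times b$ matrices of rank at most $r\le\min(a,b)$ form an irreducible variety of codimension $(a-r)(b-r)$ [5]. The dimension of the set of real points of a variety is at most its complex dimension.

**Theorem 11.** *Let $n\ge4$. Among matrices of order $n$,*

(A) *$L_1\setminus R_0$ and $C_0\setminus R_0$ have dimension $n^2-1$;*

(B) *$(L_1\cap Q)\setminus R_0$ and $(L_1\cap Q^\circ)\setminus R_0$ have dimension $n^2-3$;*

(C) *$(C_0\cap Q)\setminus R_0$ has dimension $n^2-4$.*

**Proof.** A matrix outside $R_0$ has a vanishing principal minor, and every nonnegative matrix with $m_{11}=0$ lies in $C_0\setminus R_0$. This proves (A). The matrices having a principal submatrix of nullity at least two form a set of codimension at least four. Hence (C) follows from Lemmas 5 and 9.

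For the lower bound in (B), take the matrix of Corollary 2 with $k=3$. Perturb it slightly and arbitrarily, subject only to $m_{11}=m_{12}=m_{13}=0$. It remains in $Q^\circ$, and its first row remains nonnegative. The submatrix $H$ on the indices $2,\dots,n$ satisfies $\max_i z_i(Hz)_i>0$ for all $0\ne z\ge0$, by the proof of Lemma 1(a). By compactness this persists, so the perturbed matrix is in $L_1$.

Since $N$ is nonsingular, the equations $(Mx)_2=(Mx)_3=0$ still have a solution $x=(3,x_2,x_3,0,\dots,0)$ with $x_2$ and $x_3$ near $1$. It satisfies $(Mx)_1=0$ and $(Mx)_j>0$ for $j\ge4$. Thus the perturbed matrix is not in $R_0$, and we have a family of dimension $n^2-3$.

For the upper bound, we cover $(L_1\cap Q)\setminus R_0$ by finitely many semialgebraic sets of codimension at least three. Let $M$ belong to this class. By the first paragraph, we may assume that each singular principal submatrix of $M$ has nullity one. Take $x,\alpha,u,\tau$ as in Lemma 4.

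*Case 1: $\tau\not\subseteq\alpha$.* By (6) and (F1), there is a nonempty $\beta\subseteq\tau\cap\alpha$ such that the rows of $M_{\beta\tau}$ are dependent. The complex matrices with this property form an irreducible variety $Z$ of codimension $|\tau|-|\beta|+1\ge2$.

Choose $i\in\beta$ and $j\in\alpha\setminus\tau$. The permutation matrix exchanging $i$ and $j$ belongs to $Z$, and its principal minor on $\alpha$ is nonzero. Therefore $Z\cap\{\det M_{\alpha\alpha}=0\}$, which contains $M$, has codimension at least three.

*Case 2: $\tau\subsetneq\alpha$.* Here $M_{\tau\tau}u_\tau=0$. Since $M_{\alpha\alpha}$ has nullity one, $(Mu)_\alpha\ne0$. So $(Mu)_j>0$ for some $j\in\alpha\setminus\tau$. Let $t>0$ be maximal subject to $x-tu\ge0$, and let $\rho$ be the support of $x-tu$. Then $j\in\rho\subsetneq\alpha$, and

$$0\ne(M(x-tu))_\rho=-t(Mu)_\rho\le0 .\tag{7}$$

By (F1), $M_{\rho\rho}$ is singular. Let $v\ne0$ be a null vector of it, extended by zeros.

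The vectors $x,u,v$ are linearly independent. Indeed, $x$ and $u$ have different supports. If $v=ax+bu$, then a component in $\alpha\setminus\rho$ shows that $b=-at$. This makes $v$ a nonzero multiple of $x-tu$, contrary to (7).

The gradient of a determinant is its cofactor matrix. At nullity one, this is the outer product of a nonzero left null vector and a nonzero right null vector. The principal minors on $\alpha$, $\tau$ and $\rho$ thus vanish at $M$ and have gradients $y^1x^T$, $y^2u^T$ and $y^3v^T$ there, with each $y^l\ne0$. These gradients are linearly independent. The matrices at which three given minors vanish with independent gradients form a semialgebraic manifold of codimension three.

Only finitely many index sets occur in the two cases, and (B) follows. ∎
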